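# SHARP SMOOTHING THRESHOLDS FOR PENALIZED LIKELIHOOD ESTIMATION OF THE INTENSITY OF A COUNTING PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log intensity in Aalen's multiplicative model is estimated by penalized likelihood, with a penalty on a derivative of integer order $m$ and smoothing parameter $h^{2m}\to0$. The intensity is assumed continuous and positive, and the normalized exposure and weights converge uniformly to continuous positive limits. The estimator is shown to be uniformly consistent if and only if $nh/\log n\to\infty$, and the exact constant of its uniform stochastic error is found. Centred at its noise-free version, it is asymptotically normal at every point as soon as $nh\to\infty$, even when its uniform error diverges. At each of the two thresholds the limit is identified through a nonlinear differential equation.

*Key words and phrases:* Penalized likelihood, multiplicative intensity, uniform consistency, asymptotic normality, law of the logarithm, energy estimates.

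## 1. Introduction

We consider a counting process with intensity $Y_n\alpha_0$, where the exposure $Y_n$ is observed and of order $n$, and $\alpha_0$ is unknown (Aalen (1978)). Antoniadis (1989), adapting Silverman (1982), estimated $\theta_0=\log\alpha_0$ by a weighted likelihood with a roughness penalty of order $m$. Write the smoothing parameter as $\lambda=h^{2m}$. His Theorem 4.2 states that, for $\theta_0$ in a Sobolev space of order $p\ge m$,

$$\|\hat\theta-\theta_0\|_\infty=O_P\{h^{-\varepsilon}(n^{-1/2}h^{-1}+h^{p-1/2})\},\tag{1.1}$$

provided that $nh^{2+\delta}\to\infty$ for some $\delta>0$. His Theorem 5.1 states asymptotic normality when $nh^{3+\delta}\to\infty$.

The unweighted estimator was considered by O'Sullivan (1988). Rates for it and for related estimators were obtained by Cox and O'Sullivan (1990), Gu (1996) and Huang and Su (2021). The closest distribution theory is the functional Bahadur representation of Shang and Cheng (2013), which Hao *et al.* (2020) developed for the log hazard of a censored sample. That method bounds the supremum norm by a Hilbert norm at the cost of a factor $h^{-1/2}$. Accordingly, Theorems 3.4 and 3.5 of Shang and Cheng assume $nh^2\to\infty$, among other conditions.

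Sharper results exist for other estimators. Optimal uniform rates for penalized least squares are in Eggermont and LaRiccia (2006) and Peng (2026). Strawderman and Tsiatis (1996) proved uniform consistency of unpenalized spline hazard estimators with $n^\phi$ knots, $0<\phi<1$. For kernel estimators, exact uniform constants go back to Stute (1982) and Diehl and Stute (1988).

Here we locate the thresholds for the penalized likelihood estimator, weighted or not. We use the derivative penalty of integer order and assume that $h\to0$, that $\theta_0$ is continuous, and that the normalized exposure and weights converge uniformly to continuous positive functions. The results are as follows.

1. The estimator is uniformly consistent if and only if $nh/\log n\to\infty$. Its uniform stochastic error is then equivalent to $\sigma_*\{2\log(1/h)/(nh)\}^{1/2}$, with $\sigma_*$ explicit (Theorem 4.2). This gains a power of $h$ over (1.1).
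2. Centred at its noise-free version, it is asymptotically normal whenever $nh\to\infty$. At the endpoints the variance is multiplied by exactly $2m$ (Theorem 5.1).
3. If $nh$ has a finite positive limit, the error near an interior point converges in law to the stationary solution of a nonlinear equation driven by a Poisson process. Consistency and the centred normal limit then both fail (Theorem 6.1).
4. If $nh/\log n$ has a finite positive limit, the uniform error converges to the value of a variational problem (Theorem 6.2).

When $nh=o(\log n)$ the uniform error tends to infinity, so the likelihood cannot be linearized on the whole interval. We use instead a deterministic estimate that bounds the error at a point by the nearby noise and tolerates large noise elsewhere. It is an energy estimate in the tradition of Saint-Venant's principle (Toupin (1965)). The idea of iterating such an estimate down to a random minimal radius comes from stochastic homogenization (Armstrong and Smart (2016)).

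Sections 2 and 3 describe the model and the estimator. Section 4 treats uniform convergence, Section 5 normality, and Section 6 the two critical cases. Examples and remarks close the paper.

## 2. The model—notation and conventions

For each $n$, let $N_n$ be a counting process on $[0,T]$, typically a sum over $n$ individuals. Relative to a filtration $(\mathscr F_t)$ satisfying the usual conditions, it has intensity $Y_n\alpha_0$, with $Y_n\ge0$ predictable. Thus

$$M_n(t)=N_n(t)-\int_0^tY_n(s)\alpha_0(s)\,ds$$

is a local martingale. No independence between individuals is assumed.

We write $H^m$ for the $L^2$ Sobolev space and $|Q|$ for Lebesgue measure. A function is $\beta$-Hölder if its derivative of order $k=\lceil\beta\rceil-1$ is Hölder continuous with exponent $\beta-k$. The letters $c,C$ denote positive constants, independent of $n$, which may change from line to line. Inequalities involving $n$ are meant for $n$ large.

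## 3. The penalized likelihood estimator

### 3.1 *The criterion*

Given a predictable weight $W_n\ge0$, the estimator $\hat\theta$ minimizes over $H^m[0,T]$ the functional

$$A(\theta)=\int_0^Te^{\theta}W_nY_n\,ds-\int_0^T\theta W_n\,dN_n+\tfrac12h^{2m}J(\theta).\tag{3.1}$$

The choice $W_n=1_{\{Y_n>0\}}/Y_n$ gives the estimator of Antoniadis (1989), and $W_n=1/n$ gives the ordinary penalized likelihood estimator. The *noise-free version* $\bar\theta$ minimizes (3.1) with $dN_n$ replaced by $Y_n\alpha_0\,ds$.

### 3.2 *Assumptions*

ASSUMPTIONS A.

(i) $m\ge1$ is an integer and $J(\theta)=\int_0^T(\theta^{(m)})^2$.

(ii) $\theta_0=\log\alpha_0$ is finite and continuous on $[0,T]$.

(iii) $h=h_n>0$ is deterministic and tends to zero.

ASSUMPTION B. There are continuous, strictly positive functions $y,w$ on $[0,T]$ such that $Y_n/n\to y$ and $nW_n\to w$ uniformly, in probability.

For the weight of Antoniadis, this is his Assumption B(iii) with a positive limit. His conditions B(i) and B(ii) are not needed. We put

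$$\nu=nh,\quad \Lambda=\log(1/h),\quad \tau=(2\Lambda/\nu)^{1/2},\quad q_n=W_nY_n\alpha_0,\quad q=wy\alpha_0,$$

$$z=\frac{q^{1/(2m)}}{y\alpha_0},\qquad c_m=\frac{2m-1}{4m^2\sin(\pi/(2m))},\qquad \sigma^2=c_mz .$$

The maxima of $z$ and $\sigma$ on $[0,T]$ are denoted by $z_*$ and $\sigma_*$.

All our conclusions concern convergence in probability or in law. We may therefore suppose that, for a deterministic sequence $\varepsilon_n\to0$,

$$|Y_n/n-y|+|nW_n-w|\le\varepsilon_n\quad\text{on }[0,T],\text{ for every outcome.}\tag{3.2}$$

Indeed, choose $\varepsilon_n$ so that the inequality holds on $[0,T]$ with probability tending to one. On the predictable set where it fails, replace $Y_n$ by $ny$, $W_n$ by $w/n$, and $dN_n$ by the increments of an independent Poisson process with intensity $ny\alpha_0$. The new model satisfies (3.2) and coincides with the old one with probability tending to one.

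### 3.3 *Existence and the rescaled equation*

THEOREM 3.1. *Under Assumptions A and (3.2), $\bar\theta$ exists and is unique. So does $\hat\theta$ on the event $\{N_n(T)\ge m\}$, whose probability tends to one.*

PROOF. Let $\mu$ be $W_n\,dN_n$ or $q_n\,ds$. Its support has at least $m$ points. The functional is continuous and strictly convex, so it suffices to show that $\{A\le A(0)\}$ is bounded.

Suppose that it contains $\theta_k$ with $s_k=\|\theta_k\|_{H^m}\to\infty$. Then $J(\theta_k)+\int e^{\theta_k}=O(s_k)$. By the bound on $J$, a subsequence of $\theta_k/s_k$ converges in $H^m$ to a polynomial $P$ of degree less than $m$ and norm one. The bound on $\int e^{\theta_k}$ gives $P\le0$, while $-\int\theta_k\,d\mu\le A(0)$ gives $\int P\,d\mu\ge0$. Hence $P$ vanishes on the support of $\mu$, so $P=0$, a contradiction.

Finally, $N_n(T)\ge cn+M_n(T)$ and $M_n(T)=O_P(n^{1/2})$. □

For $t\in[0,T]$ let $I=\{x:t+hx\in[0,T]\}$, and define on $I$

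$$u_t(x)=(\hat\theta-\bar\theta)(t+hx),\qquad a_t(x)=(q_ne^{\bar\theta-\theta_0})(t+hx),$$

$$\mu_t(Q)=h^{-1}\int_{t+hQ}W_n\,dN_n,\qquad \xi_t(Q)=h^{-1}\int_{t+hQ}W_n\,dM_n .$$

Subtracting the Euler equations of $\hat\theta$ and $\bar\theta$ gives

$$\int_Iu_t^{(m)}\varphi^{(m)}+\int_Ia_t(e^{u_t}-1)\varphi=\int_I\varphi\,d\xi_t,\qquad\varphi\in H^m(I).\tag{3.3}$$

## 4. Asymptotic properties

### 4.1 *Deterministic estimates*

In this subsection $I$ is either $\mathbb R$ or a compact interval containing $0$ with $|I|\ge1$. Test functions are elements of $H^m(I)$ with bounded support. Radii $r,\rho,R$ range over $1,2,4,\dots$, and $I_r=I\cap[-r,r]$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and supported in $(-1,1)$. Put $\chi_r=\chi(\cdot/r)$.

Let $Q$ be an interval of length $\ell$, and let $Q'\subset Q$ be measurable with $|Q'|\ge\ell/2$. Then

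$$\|f\|_{L^\infty(Q)}+\sum_{j=0}^m\ell^{j-1/2}\|f^{(j)}\|_{L^2(Q)}\le C\{\ell^{-1}\|f\|_{L^1(Q')}+\ell^{m-1/2}\|f^{(m)}\|_{L^2(Q)}\}.\tag{4.1}$$

To see this, scale to $\ell=1$, subtract the Taylor polynomial $P$ of degree $m-1$, and use the Remez-type bound $\|P\|_{L^\infty(Q)}\le C\|P\|_{L^1(Q')}$.

For a locally finite signed measure $\xi$, let $[\xi]_Q$ be the supremum of $|\xi(\tilde Q)|$ over subintervals $\tilde Q$ of $Q$. Integration by parts gives

$$\Big|\int_Qf\,d\xi\Big|\le[\xi]_Q\{\|f\|_{L^\infty(Q)}+\|f'\|_{L^1(Q)}\}.\tag{4.2}$$

We study functions $u$, belonging to every $H^m(I_r)$, such that for all test functions

$$\int_Iu^{(m)}\varphi^{(m)}+\int_Ia(e^u-1)\varphi=\int_I\varphi\,d\xi+\int_Ig\varphi^{(m)}.\tag{4.3}$$

Here $a$ is bounded, $a\ge a_->0$, and $|g|\le1$. Put

$$F(r)=\int_{I_r}\{(u^{(m)})^2+|u|\}.$$

Call $u$ *tempered* if $F(r)=O(r^{3/2})$. This property is invariant under translations and dilations.

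Call $\xi$ *$\rho$-regular at $x$* if, for every $r\ge\rho$,

$$|\xi(Q)|\le\delta r^{1/(8m)}\quad\text{for all intervals }Q\subset I\cap[x-r,x+r]\text{ with }|Q|\le r^{1/(8m)}.$$

The constant $\delta$ is fixed by the next lemma.

LEMMA 4.1. *There are $\delta\in(0,1)$, $\rho_0$ and $C$, depending only on $m$ and $a_-$, with the following property. If $\rho_0\le\rho\le|I|$, if $\xi$ is $\rho$-regular at $0$, and if $u$ is a tempered solution of (4.3), then*

$$F(r)\le r^{3/2}\quad\text{and}\quad\sup_{I_r}|u|+\|u\|_{H^m(I_r)}\le Cr^{3/2}\qquad(r\ge\rho).$$

PROOF. Let $\bar r$ be the least radius $r\ge\rho$ with $I\subset[-r,r]$, and let $\bar r=\infty$ if $I=\mathbb R$. Fix a finite $r\in[\rho,\bar r]$, so that $r/2\le|I_r|\le2r$, and write $F=F(r)$. Applying (4.1) on intervals of length about one gives

$$\sup_{I_r}|u|+\|u\|_{H^m(I_r)}\le C(1+F).$$

It is therefore enough to bound $F$.

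Take $\varphi=\chi_ru$ in (4.3). We have $\varphi^{(m)}=\chi_ru^{(m)}+\mathcal R$ with $\|\mathcal R\|_2\le Cr^{-1}(1+F)$. Since $u(e^u-1)\ge\max\{0,(|u|-1)/2\}$,

$$\int\chi_r\{(u^{(m)})^2+au(e^u-1)\}\ge cF(r/2)-Cr .$$

Divide $I_r$ into intervals $Q$ of a common length $\ell$ between $r^{1/(8m)}/2$ and $r^{1/(8m)}$. By regularity, (4.1), (4.2) and the Schwarz inequality,

$$\Big|\int\chi_ru\,d\xi\Big|\le C\delta\sum_Q\{\|u\|_{L^1(Q)}+\ell^{m+1/2}\|u^{(m)}\|_{L^2(Q)}\}\le C\delta\{F+r^{5/8}F^{1/2}\}.$$

Also $\|g\|_{L^2(I_r)}\le(2r)^{1/2}$. Altogether,

$$F(r/2)\le C_0\{\delta F+r+r^{5/8}F^{1/2}\}+C_0r^{-1}(1+F)(F^{1/2}+r^{1/2}),\tag{4.4}$$

where $C_0$ does not depend on $\delta$. Choose $\delta$ with $C_0\delta\le1/8$. If $F(r)\le r^{3/2}$ and $\rho_0$ is large, then

$$F(r/2)\le r^{3/2}/8+Cr^{11/8}\le(r/2)^{3/2}.$$

The desired bound thus passes from $r$ to $r/2$, and it remains to start the induction.

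If $I$ is compact, take $r=\bar r$ and $\varphi=u$. Then (4.4) holds with $F(\bar r)$ on the left and without its last term. Hence $F(\bar r)\le C\bar r^{5/4}\le\bar r^{3/2}$, and $F$ is constant beyond $\bar r$.

If $I=\mathbb R$, the finite number $s=\limsup r^{-3/2}F(r)$ satisfies $s\le2^{3/2}s/8$ by (4.4). So $s=0$, and the bound holds for all large $r$. □

The second estimate concerns the linear equation

$$\int_Iv^{(m)}\varphi^{(m)}+\int_Ibv\varphi=\Xi(\varphi),\tag{4.5}$$

where $b\ge0$ is locally bounded and $\Xi$ is a linear functional. Let $\|\Xi\|_r$ be the supremum of $|\Xi(\varphi)|$ over test functions that vanish outside $[-r,r]$ and have $\|\varphi\|_{H^m(I)}\le1$.

LEMMA 4.2. *For $p\ge1$ there are $\eta\in(0,1/4)$ and $r_0$, depending only on $m$ and $p$, with the following property. Let $r_0\le r_1\le|I|$. Suppose that, for each $r\ge r_1$, the set $\{b\ge r^{-7/4}\}$ fills at least half of every subinterval of $I_r$ of length at least $\eta r$. If $v$ is a tempered solution of (4.5) and $\|\Xi\|_r\le Br^p$ for all $r$, then*

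$$\|v\|_{H^m(I_r)}\le C(m,p,r_1)\,Br^{p+2m}\quad\text{for all }r.$$

PROOF. Put $V(r)=\int_{I_r}\{(v^{(m)})^2+\min(b,1)v^2\}$, and define $\bar r$ as before with $r_1$ in place of $\rho$. For $r_1\le r\le\bar r$, divide $I_r$ into intervals $Q$ of length between $\eta r$ and $2\eta r$. Apply (4.1) with $Q'=Q\cap\{b\ge r^{-7/4}\}$. If $r_0^{1/8}\ge\eta^{-m}$, we obtain for $j<m$

$$\|v^{(j)}\|_{L^2(I_r)}\le C\{(\eta r)^{-j}r^{7/8}+(\eta r)^{m-j}\}V(r)^{1/2}\le C\eta r^{m-j}V(r)^{1/2}.$$

Consequently

$$\|v\|_{H^m(I_r)}\le Cr^mV(r)^{1/2},\qquad\|(\chi_rv)^{(m)}-\chi_rv^{(m)}\|_2\le C\eta V(r)^{1/2}.$$

Taking $\varphi=\chi_rv$ in (4.5) yields

$$V(r/2)\le C\eta V(r)+CBr^{p+m}V(r)^{1/2},$$

with $C$ depending only on $m$. For $\eta$ small, the quantity $\tilde V(r)=r^{-2p-2m}V(r)$ therefore satisfies $\tilde V(r/2)\le\tilde V(r)/2+CB^2$.

If $I$ is compact, the choice $\varphi=v$ gives $\tilde V(\bar r)\le CB^2$. If $I=\mathbb R$, then $V(r)=O(r^3)$, so $\tilde V(r)\to0$. In both cases $\tilde V(r)\le CB^2$ for $r_1\le r\le\bar r$. The other radii follow by monotonicity. □

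Let $\Delta(\xi)$ be the supremum of $|\xi(Q)|$ over intervals $Q\subset I$ of length at most one.

LEMMA 4.3. *Let $u$ be a tempered solution of (4.3), and let $\Xi(\varphi)$ denote its right-hand side.*

(i) *Suppose that $\xi$ is $\rho$-regular at $0$ with $\rho\ge\rho_0$, and that $\|\Xi\|_r\le Br^p$ for all $r$, with $p\ge1$. There is $C=C(m,a_-,\rho,p)$ such that, if $|I|\ge C$, then $\|u\|_{H^m(I_r)}\le CBr^{p+2m}$ for all $r$.*

(ii) *There is $C=C(m,a_-)$ such that, if $\Delta(\xi)\le\delta/2$ and $|I|\ge C$, then $\|u\|_{H^m(I_r)}\le C\{\Delta(\xi)+\|g\|_\infty\}r^{2m+1}$ for all $r$.*

PROOF. The function $u$ solves (4.5) with $b=a(e^u-1)/u\ge a_-/(1+|u|)$. By Lemma 4.1, $b\ge r^{-7/4}$ on $I_r$ for all $r$ beyond a constant. Lemma 4.2 then gives (i).

By (4.2),

$$\|\Xi\|_r\le C\Big(\sum_{|k|\le r}[\xi]^2_{I\cap[k,k+1)}\Big)^{1/2}+\|g\|_{L^2(I_r)}.\tag{4.6}$$

If $\Delta(\xi)\le\delta/2$, then $\xi$ is $\rho_0$-regular at $0$. So (ii) follows from (i) with $p=1$. □

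### 4.2 *Local approximation of the estimator*

From now on Assumptions A and B are in force, in the form (3.2), and $a_-=\min(1,\min q)/4$.

Let $K\in H^m(\mathbb R)$ be defined by

$$\int(K^{(m)}\varphi^{(m)}+K\varphi)=\varphi(0),\qquad\varphi\in H^m(\mathbb R).$$

This is the equivalent kernel of Silverman (1984). Define $K_+$ in the same way on $[0,\infty)$. On either side of $0$, these functions are combinations of decaying exponentials. Put

$$G_t(x)=q(t)^{-1+1/(2m)}K(q(t)^{1/(2m)}x),$$

with $K$ replaced by $K_+$ if $t=0$ and by $K_+(-\,\cdot)$ if $t=T$. Then $\int\{G_t^{(m)}\varphi^{(m)}+q(t)G_t\varphi\}=\varphi(0)$ on the corresponding line or half-line.

Let $Rh<T$, and let $t\in\{0,T\}$ or $t\in[Rh,T-Rh]$. Every solution of (4.5) on the interval $I$ attached to $t$ satisfies

$$|v(0)-\Xi(\chi_RG_t)|\le C\|v\|_{H^m(I_R)}\Big\{e^{-cR}+\sup_{I_R}|b-q(t)|\Big\}.\tag{4.7}$$

Indeed, test (4.5) with $\chi_RG_t$, test the equation of $G_t$ with $\chi_Rv$, and subtract. Apart from $\int(b-q(t))v\chi_RG_t$, each remaining term contains a derivative of $\chi_R$. It is thus supported in $R/2\le|x|\le R$, where $G_t$ and its derivatives are $O(e^{-cR})$.

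For $0<\beta\le2m$, let $\Sigma^\beta$ be the set of $\beta$-Hölder functions whose derivatives of orders $m\le j<\beta$ vanish at $0$ and $T$. The last requirement is void if $\beta\le m$. For $\beta>m$ it is the usual boundary condition of spline smoothing (Rice and Rosenblatt (1983)). Let $\omega_m$ be the modulus of smoothness of order $m$ in the supremum norm.

THEOREM 4.1. *Under Assumptions A and (3.2), the following hold.*

(i) $\|\bar\theta-\theta_0\|_\infty\le C\omega_m(\theta_0;h)\to0$.

(ii) *If $\theta_0\in\Sigma^\beta$, then $\|\bar\theta-\theta_0\|_\infty\le Ch^\beta$. If $\theta_0$ is only $\beta$-Hölder with $\beta\le2m$, such a bound holds on each compact subset of $(0,T)$.*

(iii) *If $\theta_0$ has $2m$ continuous derivatives and $0<t<T$, then*

$$h^{-2m}(\bar\theta-\theta_0)(t)\to(-1)^{m+1}\theta_0^{(2m)}(t)/q(t).$$

PROOF. (i) There is a function $f$ with $\|f-\theta_0\|_\infty+h^m\|f^{(m)}\|_\infty\le C\omega_m(\theta_0;h)$ (DeVore and Lorentz (1993), Chapter 6, Theorem 2.4). Then $u(x)=(\bar\theta-f)(t+hx)$ solves (4.3) with

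$$a=q_ne^{f-\theta_0},\qquad d\xi=(q_n-a)\,dx,\qquad g=-h^mf^{(m)},$$

all evaluated at $t+hx$. Apply Lemma 4.3(ii) at each $t$.

(ii) For $\beta\le m$ use (i). For $\beta>m$ take $f=\theta_0$, so that $\xi=0$. Let $d$ be the distance from $0$ to the ends of $I$.

If $r<d$, then $\int P\varphi^{(m)}=0$ for every polynomial $P$ of degree less than $m$ and every $\varphi$ supported in $[-r,r]$. Subtracting a Taylor polynomial from $g$ gives $\|\Xi\|_r\le Ch^\beta r^{m+1}$.

If $r\ge d$, the same bound follows from $|g|\le Ch^m(hr)^{\beta-m}$ on $I_r$. This inequality is a consequence of the boundary conditions. For $t$ in a compact subset of $(0,T)$ it holds without them, because $hr\ge c$. Lemma 4.3(i) now gives $\|u\|_{H^m(I_r)}\le Ch^\beta r^{3m+1}$.

(iii) Here $\Xi(\chi_RG_t)=(-1)^{m+1}h^{2m}\int\theta_0^{(2m)}(t+hx)\chi_RG_t\,dx$, and $\int G_t=1/q(t)$. Insert the last bound of (ii) in (4.7), let $n\to\infty$, and then let $R\to\infty$. □

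In particular $a_t\ge a_-$, and $a_t(x)\to q(t)$ uniformly for $t\in[0,T]$ and bounded $x$.

We turn to the noise. A martingale starting at zero, with jumps at most $j$ and predictable variation at most $s$, leaves $[-x,x]$ with probability at most $2\exp\{-x^2/(2s+2jx)\}$ (van de Geer (1995), Lemma 2.1). This and Doob's inequality give

$$P([\xi_t]_Q>x)\le2\exp\Big(-\frac{c\nu x^2}{|Q|+x}\Big),\qquad E[\xi_t]_Q^2\le\frac{C|Q|}{\nu}.\tag{4.8}$$

Covering by overlapping intervals of length $2r^{1/(8m)}$, or of length $2$, we deduce

$$P(\xi_t\text{ is not }\rho\text{-regular at }0)\le C\sum_{r\ge\rho}r\exp(-c\nu r^{1/(8m)}),\tag{4.9}$$

$$P(\text{for some }t,\ \xi_t\text{ is not }\rho\text{-regular at }0)\le Ch^{-1}\sum_{r\ge\rho}\exp(-c\nu r^{1/(8m)}),\tag{4.10}$$

$$P(\Delta>x)\le Ch^{-1}\exp(-c\nu x^2),\qquad0<x\le1.\tag{4.11}$$

Here $\Delta=\Delta(\xi_t)$, which does not depend on $t$.

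LEMMA 4.4. *Let $S_t=\sup_rr^{-2m-1}\|u_t\|_{H^m(I_r)}$.*

(i) *If $\liminf\nu>0$, then $S_t=O_P(\nu^{-1/2})$ for each $t\in[0,T]$.*

(ii) *If $\tau\to0$, then $P(\sup_tS_t\le C\tau)\to1$.*

PROOF. Let $B=\sup_rr^{-1}\|\Xi\|_r$, where $\Xi(\varphi)=\int\varphi\,d\xi_t$. By (4.6) and (4.8),

$$EB^2\le C\nu^{-1}\sum_rr^{-1}\le C/\nu,$$

since $r$ is dyadic. The probability in (4.9) is small for large $\rho$, uniformly in large $n$. Lemma 4.3(i) proves (i). Part (ii) follows from (4.11) and Lemma 4.3(ii). □

We also need conditional moment generating functions. Put $\psi(x)=e^x-1-x$. Let $\varphi$ be deterministic and bounded, and let it vanish outside $[x_1,x_2]\subset I$. Then

$$\log E\Big[\exp\Big(\nu\int\varphi\,d\xi_t\Big)\,\Big|\,\mathscr F_{t+hx_1}\Big]=(1+o(1))\,\nu y(t)\alpha_0(t)\int\psi(w(t)\varphi)\,dx.\tag{4.12}$$

To prove this, recall that $\exp\{\int f\,dM_n-\int\psi(f)Y_n\alpha_0\,ds\}$ is a martingale when $f$ is predictable and both $f$ and the intensity are bounded. Take $f(s)=nW_n(s)\varphi((s-t)/h)$. By (3.2), the compensating integral equals the right-hand side of (4.12) for every outcome. The $o(1)$ is bounded by a deterministic sequence, uniformly in $t$ and over functions $\varphi$ with a common bound and a common bounded support.

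Two tools will be combined with (4.12). The first is the Gärtner–Ellis theorem (Dembo and Zeitouni (1998), Theorem 2.3.6). Suppose that $k_n\to\infty$ and that $k_n^{-1}\log E\exp(k_n\vartheta\cdot X_n)$ converges to a finite differentiable function on $\mathbb R^d$. Then $X_n$ obeys the large deviation principle with speed $k_n$, and the rate is the Legendre transform of that function. We apply this to conditional laws, along arbitrary sequences of points $t$ and of outcomes outside null sets. The resulting estimates are therefore uniform in both.

The second is the following *window argument*. Suppose that each of at least $c/h$ disjoint time windows carries an event determined by the end of that window. Suppose also that each event has conditional probability at least $h^{1-\varepsilon}$ given the history at the start of its window. Then the probability that none occurs is at most $(1-h^{1-\varepsilon})^{c/h}\to0$.

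### 4.3 *The main consistency result*

THEOREM 4.2. *Under Assumptions A and B, $\|\hat\theta-\theta_0\|_\infty\to0$ in probability if and only if $nh/\log n\to\infty$. More precisely:*

(i) *If $nh/\log n\to\infty$, then*

$$\Big(\frac{nh}{2\log(1/h)}\Big)^{1/2}\|\hat\theta-\bar\theta\|_\infty\to\sigma_*\quad\text{in probability.}$$

(ii) *If $nh=O(\log n)$, then $P(\|\hat\theta-\theta_0\|_\infty>\varepsilon)\to1$ for some $\varepsilon>0$. If $nh=o(\log n)$, then $\|\hat\theta-\theta_0\|_\infty\to\infty$ in probability.*

PROOF. (i) Here $\Lambda\le\log n$, so $\tau\to0$. Fix $R$ and put

$$Z_t=\int\chi_RG_t\,d\xi_t,\qquad\sigma_R^2(t)=(w^2y\alpha_0)(t)\int\chi_R^2G_t^2.\tag{4.13}$$

We have $\int K^2=(2\pi)^{-1}\int(1+\omega^{2m})^{-2}d\omega=c_m$. Hence $\sigma_R\le\sigma$ on $(0,T)$, and $\sigma_R\to\sigma$ uniformly there as $R\to\infty$.

By Lemma 4.4(i) at $t=0$ and $t=T$, the supremum of $|\hat\theta-\bar\theta|$ within distance $Rh$ of the endpoints is $O_P(\nu^{-1/2})=o_P(\tau)$. On the event of Lemma 4.4(ii), inequality (4.7) with $b=a_t(e^{u_t}-1)/u_t$ gives

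$$\sup_{Rh\le t\le T-Rh}|u_t(0)-Z_t|\le C\tau R^{2m+1}\{e^{-cR}+o(1)\}.\tag{4.14}$$

On the same event, $|u_t(x)-u_t(0)|\le C\tau|x|^{1/2}$ for all $t$ and $x\in I_1$.

Taking $\varphi=\vartheta\tau\chi_RG_t$ in (4.12), we obtain

$$\log E[\exp(2\Lambda\vartheta Z_t/\tau)\mid\mathscr F_{t-Rh}]=(1+o(1))\Lambda\vartheta^2\sigma_R^2(t).$$

By the Gärtner–Ellis theorem, for each $x>0$ and uniformly in $t\in[Rh,T-Rh]$,

$$P(\pm Z_t>x\tau\mid\mathscr F_{t-Rh})=h^{x^2/\sigma_R^2(t)+o(1)}.$$

If $x>\sigma_*$, a union bound shows that $|Z_t|\le x\tau$ on a grid of mesh $\varepsilon h$, with probability tending to one. In that case

$$\|\hat\theta-\bar\theta\|_\infty/\tau\le x+C\varepsilon^{1/2}+CR^{2m+1}e^{-cR}+o_P(1).$$

If $x<\sigma_*$ and $R$ is large, then $\inf\sigma_R>x$ on some nondegenerate compact subinterval of $(0,T)$. The window argument gives a point there with $Z_t>x\tau$, with probability tending to one, and (4.14) transfers this to $\hat\theta-\bar\theta$. Letting $R\to\infty$ and $\varepsilon\to0$ proves (i).

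(ii) Now $\Lambda\ge\frac12\log n$. The intensity is at most $Cn$, so a window of length $\ell h$ contains no jump with conditional probability at least $e^{-C\ell\nu}$. This exceeds $h^{1/2}$ for some fixed $\ell>0$ if $\nu=O(\log n)$, and for every fixed $\ell$ if $\nu=o(\log n)$. By the window argument, some window $(t,t+\ell h]$ is empty with probability tending to one.

On that window $d\xi_t=-q_n(t+hx)\,dx$. Test (3.3) with $\varphi(x/\ell)$, where $\varphi\ge0$ is smooth, is supported in $(0,1)$ and has integral one. Integrate the first term by parts $m$ times. Since $a_t-q_n(t+h\,\cdot)\to0$ uniformly, the number $X=\|\hat\theta-\bar\theta\|_\infty$ satisfies

$$a_-e^{-X}\le C\ell^{-2m}X+o(1).$$

Together with Theorem 4.1(i), this proves both claims in (ii). The equivalence follows from (i), Theorem 4.1(i), and (ii) applied along subsequences. □

The next result gives the usual optimal order for uniform loss under Hölder smoothness (Stone (1982)). Its second part uses the method of Lepski (1990), and $\hat\theta_h$ denotes the estimator computed with the value $h$.

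COROLLARY 4.1. *Let Assumptions A(i) and B hold, and let $\theta_0\in\Sigma^\beta$ with $0<\beta\le2m$. If $h\asymp(\log n/n)^{1/(2\beta+1)}$, then*

$$\|\hat\theta_h-\theta_0\|_\infty=O_P\{(\log n/n)^{\beta/(2\beta+1)}\}.$$

*The same rate holds for the following choice $\hat h$, which does not use $\beta$. Put $s(h)=\Gamma\{\log n/(nh)\}^{1/2}$, and restrict $h,h'$ to the powers of $1/2$ in $[(\log n)^2/n,1/\log n]$. Let $\hat h$ be the largest $h$ such that $\|\hat\theta_h-\hat\theta_{h'}\|_\infty\le4s(h')$ for all $h'\le h$. Here $\Gamma$ must exceed a constant depending only on $m$, $T$, and upper and lower bounds for $y,w,\alpha_0$.*

PROOF. The first claim follows from Theorems 4.1 and 4.2.

The bounds in Theorem 4.1(i) and (ii) are uniform over the grid. By (4.11) and Lemma 4.3(ii), with probability tending to one, $\|\hat\theta_h-\bar\theta_h\|_\infty\le s(h)$ on the whole grid. Let $h^*$ be the largest grid point at which the bias bound $Ch^\beta$ is at most $s(h)$. Then $\|\hat\theta_h-\theta_0\|_\infty\le2s(h)$ for $h\le h^*$. It follows that $\hat h\ge h^*$ and $\|\hat\theta_{\hat h}-\theta_0\|_\infty\le6s(h^*)$. □

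Antoniadis states (1.1) for abstract penalties, which need not be local. For these we do not determine the threshold, but the same gain in the stochastic term holds throughout his range of $\lambda$.

THEOREM 4.3. *Let $m\ge1$ be real. Let $J$ be a nonnegative quadratic form on $H^m[0,T]$ such that $J(f)+\|f\|_2^2$ is equivalent to $\|f\|_{H^m}^2$. Suppose that $W_n=1_{\{Y_n>0\}}/Y_n$, that Assumption B holds, and that $\theta_0\in H^m$, $h\to0$ and $nh^2\to\infty$. Put*

$$\langle f,g\rangle_h=\int\alpha_0fg+h^{2m}J(f,g),$$

*and define the linearized bias $D_h$ by $\langle D_h,f\rangle_h=-h^{2m}J(\theta_0,f)$ for all $f$. Then $\hat\theta$ exists with probability tending to one, and*

$$\|\hat\theta-\theta_0\|_\infty=O_P(\tau+\|D_h\|_\infty),\qquad\|D_h\|_\infty\le Ch^{m-1/2}.$$

PROOF. The reduction (3.2) preserves $W_nY_n=1$. Sobolev interpolation gives $\|f'\|_2\le Ch^{-1}\|f\|_h$ and $\|f\|_\infty\le Ch^{-1/2}\|f\|_h$. The representer $k_t$ of evaluation at $t$ therefore has $\|k_t\|_h\le Ch^{-1/2}$ and $\|k_t\|_\infty\le C/h$. Also $\|D_h\|_h\le h^mJ(\theta_0)^{1/2}$, which gives the bound on $D_h$.

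Let $Z(t)=\int k_tW_n\,dM_n$. Expansion in an orthonormal basis gives

$$E\|Z\|_h^2\le Cn^{-1}\int\|k_s\|_h^2\,ds\le C/\nu.$$

By the exponential inequality quoted before (4.8), the maximum of $|Z|$ on a grid of mesh $h^2$ is $O_P(\tau)$. Between grid points $Z$ varies by at most $h\|Z'\|_2\le C\|Z\|_h$. Thus $\|Z\|_\infty=O_P(\tau)$.

On a ball $\|u\|_h\le ch^{1/2}$ we have $\|u\|_\infty\le1$, and so

$$A(\theta_0+u)-A(\theta_0)\ge\tfrac13\|u\|_h^2-\|Z+D_h\|_h\|u\|_h.$$

Since $\|Z+D_h\|_h=o_P(h^{1/2})$, convexity shows that $u=\hat\theta-\theta_0$ exists with probability tending to one, and that $\|u\|_h=o_P(h^{1/2})$. The Euler equation tested with $k_t$ reads

$$u(t)=Z(t)+D_h(t)-\int\alpha_0\psi(u)k_t.$$

The integral is bounded by $C\|u\|_\infty\|u\|_h\|k_t\|_h=o_P(1)\|u\|_\infty$, uniformly in $t$. □

## 5. Asymptotic normality

Lemma 4.4(i) does not require uniform consistency. This allows us to prove normality below the threshold of Theorem 4.2.

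THEOREM 5.1. *Let Assumptions A and B hold, and let $nh\to\infty$. For distinct $t_1,\dots,t_k\in[0,T]$, the variables $(nh)^{1/2}(\hat\theta-\bar\theta)(t_i)$ converge jointly to independent centred normal variables. The variance is $\sigma^2(t_i)$ if $0<t_i<T$, and $2m\sigma^2(t_i)$ if $t_i\in\{0,T\}$.*

*If $\theta_0\in\Sigma^\beta$ and $nh^{2\beta+1}\to0$, then $\bar\theta$ may be replaced by $\theta_0$. At interior points the boundary conditions in $\Sigma^\beta$ are not needed.*

*If $\theta_0$ has $2m$ continuous derivatives, $0<t<T$ and $(nh^{4m+1})^{1/2}\to\gamma<\infty$, then*

$$(nh)^{1/2}(\hat\theta-\theta_0)(t)\xrightarrow{D}N\big((-1)^{m+1}\gamma\theta_0^{(2m)}(t)/q(t),\ \sigma^2(t)\big).\tag{5.1}$$

PROOF. Define $Z_t$ and $\sigma_R$ by (4.13), now also at the endpoints. For fixed $R$, Lemma 4.4(i) gives $\sup_{I_R}|u_t|\to0$ in probability. Hence, by (4.7),

$$\nu^{1/2}|u_t(0)-Z_t|\le C\nu^{1/2}S_tR^{2m+1}\{e^{-cR}+o_P(1)\}.$$

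The factor $\nu^{1/2}S_t$ is bounded in probability and does not depend on $R$.

Apply (4.12) with $\varphi=\vartheta_i\nu^{-1/2}\chi_RG_{t_i}$, conditioning successively on the disjoint windows. The joint moment generating function of the $\nu^{1/2}Z_{t_i}$ tends to $\exp\{\sum\vartheta_i^2\sigma_R^2(t_i)/2\}$. Letting $R\to\infty$ proves the first assertion, once we know that $\int K_+^2=2mc_m$.

Test the equation of $K_+$ with $K_+$ and with $xK_+'$. This gives

$$K_+(0)=\int(K_+^{(m)})^2+\int K_+^2,\qquad(2m-1)\int(K_+^{(m)})^2=\int K_+^2.$$

So $\int K_+^2=(1-1/(2m))K_+(0)$. The value $K_+(0)$ is a known best Sobolev constant (Kalyabin (2004)), and can be computed as follows.

The function $K_+$ solves $(-1)^mK_+^{(2m)}+K_+=0$. Its boundary conditions are $K_+^{(j)}(0)=0$ for $m\le j\le2m-2$, and $K_+^{(2m-1)}(0)=(-1)^m$. Being square integrable, it is annihilated by $\prod_{j=1}^m(d/dx-s_j)$, where $s_j=i\exp\{i\pi(2j-1)/(2m)\}$ are the characteristic roots with negative real part. Differentiating this relation $m$ times at $0$ gives $K_+^{(2m)}(0)=(-1)^m\sum s_j$. Therefore

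$$K_+(0)=-\sum_{j=1}^ms_j=\sum_{j=1}^m\sin\frac{(2j-1)\pi}{2m}=\frac1{\sin(\pi/(2m))},$$

as required. The remaining assertions follow from Theorem 4.1. □

*Remarks.*

1. Replacing $y(t)$, $w(t)$ and $\alpha_0(t)$ by $Y_n(t)/n$, $nW_n(t)$ and $e^{\hat\theta(t)}$ estimates $\sigma^2(t)$ consistently whenever $nh\to\infty$.

2. Theorem 5.1 of Antoniadis (1989) is centred at $\theta_0$ and, as printed, allows $\lambda$ to decrease arbitrarily slowly. Formula (5.1) shows that an undersmoothing condition has to be added there.

## 6. The two critical cases

At the thresholds the nonlinearity survives in the limit. Both limits are described by the equation

$$(-1)^mU^{(2m)}+e^U=\mu\quad\text{on }\mathbb R,\tag{6.1}$$

understood in the sense of distributions, where $\mu$ is a locally finite measure. It is (4.3) with $a=1$, $g=0$ and $d\xi=d\mu-dx$.

LEMMA 6.1. *Let $\mathcal G$ be the set of points at which $d\mu-dx$ is $\rho$-regular, for some $\rho\ge\rho_0$. If $\mathcal G$ has an asymptotic density greater than $1/2$ on each half-line, then (6.1) has at most one tempered solution.*

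PROOF. Let $U_1,U_2$ be tempered solutions. By Lemma 4.1, centred at each point of $\mathcal G$, both are bounded on $\mathcal G$. Their difference solves (4.5) with $\Xi=0$ and

$$b=\int_0^1e^{sU_1+(1-s)U_2}\,ds.$$

So $b\ge c$ on $\mathcal G$. For large $r$, the set $\mathcal G$ fills half of each subinterval of $[-r,r]$ of length at least $\eta r$. Apply Lemma 4.2 with $B=0$. □

To normalize the coefficient, put $u_t^*(x)=u_t(q(t)^{-1/(2m)}x)$, extended continuously by constants. Let $\mu_t^*$ be $q(t)^{-1+1/(2m)}$ times the image of $\mu_t$ under $x\mapsto q(t)^{1/(2m)}x$. With $\kappa_n=\nu/z(t)$, formula (4.12) becomes

$$\log E\Big[\exp\Big(\kappa_n\int\varphi\,d\mu_t^*\Big)\,\Big|\,\mathscr F_s\Big]=\kappa_n\Big\{\int(e^\varphi-1)\,dx+o(1)\Big\}.\tag{6.2}$$

Here $\varphi$ is continuous with compact support, and the corresponding time window lies in $[s,T]$. Functions carry the topology of locally uniform convergence, and measures the vague topology.

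LEMMA 6.2. *Let $t_n$ be random points with $\min(t_n,T-t_n)/h\to\infty$ in probability. Suppose that*

$$\lim_{\rho\to\infty}\limsup_nP(\xi_{t_n}\text{ is not }\rho\text{-regular at }0)=0.$$

*Then $(u_{t_n}^*,\mu_{t_n}^*)$ is tight. For every limit in law $(U,\mu)$, the function $U$ is almost surely a tempered solution of (6.1).*

PROOF. On the event of $\rho$-regularity, $\mu_{t_n}^*$ has locally bounded mass, and Lemma 4.1 bounds $u_{t_n}^*$ in $H^m$ on compact sets. This gives tightness.

For smooth $\varphi$ with compact support, (3.2), (3.3) and Theorem 4.1(i) show that

$$(-1)^m\int u_{t_n}^*\varphi^{(2m)}+\int e^{u_{t_n}^*}\varphi-\int\varphi\,d\mu_{t_n}^*\to0\quad\text{in probability.}$$

The left-hand side is a continuous function of the pair. Using a countable dense family of $\varphi$, we see that the limit satisfies (6.1).

Finally, $F(r)$ is lower semicontinuous, with value $\infty$ outside $H^m[-r,r]$. So the bounds $F(r)\le Cr^{3/2}$ for $\rho\le r\le R$ define closed sets. Apply the portmanteau theorem, let $R\to\infty$, and then let $\rho\to\infty$. This shows that $U$ is tempered. □

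THEOREM 6.1. *Let $\Pi_\kappa$ be a Poisson process on $\mathbb R$ with rate $\kappa>0$. Almost surely, (6.1) with $\mu=\Pi_\kappa/\kappa$ has a unique tempered solution $U_\kappa$. This process is stationary and ergodic, $U_\kappa(0)$ is nondegenerate, and $Ee^{U_\kappa(0)}=1$.*

*Under Assumptions A and B, if $nh\to\gamma\in(0,\infty)$ and $0<t<T$, then*

$$\big\{\hat\theta(t+hq(t)^{-1/(2m)}x)-\theta_0(t)\big\}_{x}\xrightarrow{D}U_{\gamma/z(t)}$$

*in the topology of locally uniform convergence. Consequently, among sequences with $\liminf nh>0$, the condition $nh\to\infty$ is necessary and sufficient both for consistency at $t$ and for the normal limit of $(nh)^{1/2}(\hat\theta-\bar\theta)(t)$ in Theorem 5.1.*

PROOF. The argument for (4.9) applies to $\Pi_\kappa/\kappa-dx$. For $\rho$ large, therefore, $P(0\in\mathcal G)>1/2$. The ergodic theorem and Lemma 6.1 give uniqueness.

Let $\kappa=\gamma/z(t)$. By (6.2), the Laplace functionals of $\mu_t^*$ converge to those of $\Pi_\kappa/\kappa$. By (4.9), Lemma 6.2 applies with $t_n=t$. It yields a tempered solution, and does so for every $\kappa$ because $\gamma$ is arbitrary.

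By uniqueness, the conditional law of any limit $U$ given $\mu$ is a point mass. Hence $U_\kappa$ is a measurable function of $\Pi_\kappa$, and the whole sequence $u_t^*$ converges to it in law. Theorem 4.1(i) allows the centring at $\theta_0(t)$. Uniqueness also shows that the solution commutes with translations, so $U_\kappa$ is stationary and ergodic.

If $U_\kappa(0)$ were degenerate, $U_\kappa$ would be constant, which is impossible because $\mu$ has atoms. Next test (6.1) with $r^{-1}\varphi(x/r)$, where $\varphi\ge0$ is smooth, compactly supported and of integral one. The derivative term is $O(r^{-m-1/2}F(r)^{1/2})\to0$, and the right-hand side tends to one. The ergodic theorem for nonnegative processes gives $Ee^{U_\kappa(0)}=1$.

No nondegenerate centred normal variable has this property. The last assertion follows by passing to subsequences. □

The second critical case is a law of Erdős–Rényi type. Its probabilistic part follows the pattern of the functional laws for local empirical processes of Deheuvels and Mason (1992). For measurable $f\ge0$ on $\mathbb R$, put

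$$\operatorname{Ent}(f)=\int(f\log f-f+1).$$

THEOREM 6.2. *If $\operatorname{Ent}(f)<\infty$, then (6.1) with $d\mu=f\,dx$ has a unique tempered solution $U^f$. Under Assumptions A and B, if $nh/\log n\to\gamma\in(0,\infty)$, then*

$$\|\hat\theta-\theta_0\|_\infty\to\sup\{|U^f(0)|:\operatorname{Ent}(f)\le z_*/\gamma\}\quad\text{in probability,}$$

*and this limit is finite and positive.*

PROOF. For each $\varepsilon>0$ we have $\int_Q|f-1|\le\varepsilon|Q|+C_\varepsilon\operatorname{Ent}(f)$. So $(f-1)\,dx$ is $\rho$-regular at every point, with $\rho$ depending only on a bound for $\operatorname{Ent}(f)$. Lemma 6.1 gives uniqueness, and Lemma 4.1 shows that the supremum is finite.

Here $\nu/\Lambda\to\gamma$. By (4.10) there is a fixed $\rho$ such that, with probability tending to one, all the $\xi_t$ are $\rho$-regular at $0$. The regularity condition of Lemma 6.2 thus holds for arbitrary random points. By Theorem 4.1(i) we may work with $\hat\theta-\bar\theta$.

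*Upper bound.* By Lemma 4.4(i), $\hat\theta-\bar\theta$ is uniformly $o_P(1)$ within distance $h\log\nu$ of the endpoints. On the rest of the interval take a grid of mesh $h/\Lambda$, and let $t_n$ maximize $|\hat\theta-\bar\theta|$ on it. The $H^m$ bound in Lemma 4.1 gives

$$\|\hat\theta-\bar\theta\|_\infty=|u_{t_n}^*(0)|+o_P(1).$$

Fix $\varepsilon>0$ and a continuous $\varphi$ with compact support. By (6.2) and Markov's inequality, there is $\varepsilon'>0$ such that, at each grid point,

$$P\Big(\int\varphi\,d\mu_t^*-\int(e^\varphi-1)>z_*/\gamma+\varepsilon\Big)\le h^{1+\varepsilon'}.$$

The grid has $O(\Lambda/h)$ points. Hence every limit $(U,\mu)$ in Lemma 6.2 satisfies, almost surely,

$$\int\varphi\,d\mu-\int(e^\varphi-1)\le z_*/\gamma$$

for a countable dense family of $\varphi$, and so for all $\varphi$. By the dual formula for relative entropy, the supremum of the left-hand side is $\operatorname{Ent}(f)$ if $d\mu=f\,dx$, and is infinite if $\mu$ has a singular part. Thus $U=U^f$ with $\operatorname{Ent}(f)\le z_*/\gamma$.

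*Lower bound.* Fix $f$ with $\operatorname{Ent}(f)\le z_*/\gamma$. Let $\mathcal O$ be an open vague neighbourhood of $f\,dx$, defined by the integrals of $\varphi_1,\dots,\varphi_k$. For small $\varepsilon$ it contains $f_1\,dx$, where $f_1=(1-\varepsilon)f+\varepsilon$. By convexity, $\operatorname{Ent}(f_1)<z_*/\gamma$.

By (6.2), the Gärtner–Ellis theorem applies to the vector $(\int\varphi_i\,d\mu_t^*)_i$. Its rate at $(\int\varphi_if_1)_i$ is at most $\operatorname{Ent}(f_1)$, by the dual formula. Therefore, for some $\varepsilon'>0$,

$$P(\mu_t^*\in\mathcal O\mid\mathscr F_s)\ge\exp\{-\kappa_n(\operatorname{Ent}(f_1)+o(1))\}\ge h^{1-\varepsilon'}$$

on a subinterval of $(0,T)$ where $z$ is close enough to $z_*$. By the window argument, some such $\mu_t^*$ lies in $\mathcal O$ with probability tending to one.

Shrinking $\mathcal O$ slowly gives random points $t_n$, as in Lemma 6.2, with $\mu_{t_n}^*\to f\,dx$ in probability. That lemma and uniqueness show that $U^f$ exists and that $u_{t_n}^*(0)\to U^f(0)$ in probability. This proves the lower bound. Since $\gamma$ is arbitrary, it also proves existence for every $f$ of finite entropy. Positivity of the limit follows from Theorem 4.2(ii). □

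## 7. Examples

*Example 7.1.* (Right-censored lifetimes) Consider $n$ i.i.d. lifetimes with a continuous positive hazard on $[0,T]$. Let the censoring times be i.i.d., independent of the lifetimes, with a continuous survival function that is positive at $T$. If $Y_n$ is the number at risk, the Glivenko–Cantelli theorem gives Assumption B for both weights of Subsection 3.1. The function $y$ is the product of the two survival functions.

For $m=2$ and $\lambda=h^4\to0$, the results compare as follows.

| | Antoniadis (1989) | Present paper |
|---|---|---|
| Uniform consistency | if $\lambda n^{2-\delta}\to\infty$ | if and only if $\lambda(n/\log n)^4\to\infty$ |
| Normality, apart from bias | if $\lambda n^{4/3-\delta}\to\infty$ | if $\lambda n^4\to\infty$ |
| Optimized uniform bound for $\theta_0\in H^2$ | $n^{-3/10+\varepsilon}$ | $(\log n/n)^{3/8}$ |

The last entry uses Corollary 4.1 and the inclusion $H^2\subset\Sigma^{3/2}$.

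*Example 7.2.* (Competing risks) Consider $n$ independent copies of a Markov chain that starts in one transient state and has finitely many absorbing states, with continuous transition intensities. Let $N_n$ count the transitions of one type, and let $Y_n$ be the number of chains still in the initial state. Then $Y_n/n$ converges uniformly to the probability of remaining in that state, which is continuous and positive. The results therefore apply to every transition whose intensity is positive on $[0,T]$.

## 8. Concluding remarks

Under Assumptions A and B, the two thresholds are distinct. If $nh\to\infty$ and $nh=o(\log n)$, the estimator is consistent at each fixed point and asymptotically normal about $\bar\theta$, while its uniform error tends to infinity.

Three cases are not settled here. We have not determined the pointwise behaviour when $nh\to0$. The thresholds and constants are proved for derivative penalties of integer order; for abstract or fractional penalties we have only Theorem 4.3. Finally, the constants in Lemma 4.1 depend on a lower bound for $q$, so an intensity or exposure that vanishes would need a separate analysis.
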